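\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{A short proof of global prescribed-time convergence for a class of uncertain nonholonomic systems under smooth time-varying feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the prescribed-time control theorems of Zhang, Zhou, Fan and Lam for chained nonholonomic systems whose uncertainties obey a triangular linear growth bound. After one dilation, the closed loop consists of a constant linear system multiplied by $1/(T-t)$ and a remainder with bounded coefficients. All the uncertainty lies in the remainder, which Gronwall's inequality absorbs. Each theorem thus reduces to one constant matrix inequality. The state feedback and output feedback theorems are both recovered with their original controllers, gains and decay estimates. The proof also gives explicit sufficient gains that depend only on the order of the system.
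\end{abstract}

\section{Introduction}

Chained nonholonomic systems describe the kinematics of many wheeled vehicles. By Brockett's condition \cite{Brockett}, no smooth time-invariant state feedback stabilizes them. Exponential convergence can nevertheless be obtained with discontinuous feedback \cite{Astolfi}, or with smooth time-varying feedback built on a time-dependent scaling of the state \cite{Tian}.

Prescribed-time control asks for convergence at an instant $T$ fixed in advance. It was achieved for normal-form systems in \cite{Song} by gains that grow without bound as $t\to T$. A design based on parametric Lyapunov equations (PLEs) was given in \cite{ZhouShi} for systems with linearly bounded nonlinearities. Zhang, Zhou, Fan and Lam \cite{ZZFL} extended this design to uncertain chained systems, for both state and output feedback. Their proofs differentiate the time-varying PLE solutions, import several matrix estimates from earlier work, and use the high gain to dominate the uncertainty.

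In this paper, the theorems of \cite{ZZFL} are proved without those steps. Firstly, the state is dilated with the odd weights $2n-1,\ldots,3,1$, so that the singular part of the closed loop becomes a constant matrix times $1/(T-t)$. Secondly, the uncertainty is seen to have bounded coefficients in these coordinates. On a finite interval it costs only a constant factor, so it need not be dominated. Finally, a Pascal matrix supplies the one spectral fact about the PLE that is needed.

The closest precedent for the method is the time-varying homogeneity approach of Chitour, Ushirobira and Bouhemou \cite{Chitour}. They used a dilation and a constant matrix inequality to simplify \cite{Song} for integrator chains with matched disturbances, and we borrow that idea. PLE designs that tolerate an unknown growth rate are also known for other nonlinear systems \cite{Ye}. The controllers below are those of \cite{ZZFL}, and the quadratic forms are adapted from the ones used there.

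There are two contributions. The first is the shorter proof of Theorems 1 and 2 and Proposition 1 of \cite{ZZFL}, which assumes no lemma of that paper or of its references. The second is a by-product: under the same growth assumption, the gain can be chosen independently of $T$ and of the growth constants.

\textbf{Notation:} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|v\|_X=(v^{\T}Xv)^{1/2}$ for $X>0$. The extreme eigenvalues of a matrix with real spectrum are $\lambda_{\max}$ and $\lambda_{\min}$. The letter $C$ stands for positive constants that may change from one occurrence to the next. They depend only on the data $n,T,\beta,c_{ij}$ introduced below, and never on $t$ or the initial condition.

\section{Problem Introduction and Preliminaries}

\subsection{Problem Introduction}

The plant studied in \cite{ZZFL} is
\begin{equation}\label{sys}
\left\{
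\begin{aligned}
\dot x_0&=u_0,\\
\dot x_i&=u_0x_{i+1}+\phi_i(t,u,x),\quad i=1,\ldots,n-1,\\
\dot x_n&=u+\phi_n(t,u,x),
\end{aligned}
\right.
\end{equation}
with $x=[x_1,\ldots,x_n]^{\T}$, scalar inputs $u_0$ and $u$, and output $y=[x_0,x_1]^{\T}$.

\begin{assumption}\label{ass}
Each $\phi_i$ is continuous, and there are constants $c_{ij}\ge0$ with $|\phi_i(t,u,x)|\le\sum_{j=1}^ic_{ij}|x_j|$.
\end{assumption}

\begin{problem}\label{p1}
Given $T>0$, find a state feedback, smooth for $t\in[0,T)$, under which all states and controls tend to zero as $t\uparrow T$ from every initial condition.
\end{problem}

\begin{problem}\label{p2}
Achieve the same with an observer-based feedback that measures only $y$.
\end{problem}

The closed loops below have continuous right-hand sides, so local solutions exist, though they may not be unique. Our estimates are derived for an arbitrary solution on its interval of existence. They exclude escape before $T$, so every maximal solution is defined on $[0,T)$.

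\subsection{Preliminaries}

Let $A$ be the $n\times n$ shift matrix, $Ax=[x_2,\ldots,x_n,0]^{\T}$, and put
\begin{gather*}
b=[0,\ldots,0,1]^{\T},\qquad c=[1,0,\ldots,0],\\
E=\mathrm{diag}\{n-1,\ldots,1,0\},\qquad L=L(\gamma)=\mathrm{diag}\{\gamma^{n-1},\ldots,\gamma,1\}.
\end{gather*}
Then
\begin{equation}\label{L}
LA=\gamma AL,\qquad Lb=b,\qquad cL=\gamma^{n-1}c.
\end{equation}
Along trajectories we always take $\gamma=1/(T-t)$, so that $\dot\gamma=\gamma^2$.

\subsubsection{Some properties of the dilated system}

Both designs use the first input
\begin{equation}\label{u0}
u_0=-\frac{3}{T-t}x_0-\frac{\beta}{2}(T-t),
\end{equation}
where $\beta>0$ is the gain. Define the dilated state
\begin{equation}\label{w}
w=\gamma L^2x,\qquad\text{that is,}\qquad w_i=\gamma^{2(n-i)+1}x_i.
\end{equation}

\begin{lemma}\label{dil}
Under Assumption \ref{ass} and (\ref{u0}),
\begin{align}
|x_0(t)|&\le(T-t)^2\left(\frac{T-t}{T^3}|x_0(0)|+\frac{\beta t}{2T}\right),\label{A}\\
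|u_0(t)|&\le(T-t)\left(3(T-t)\left(\frac{|x_0(0)|}{T^3}+\frac{\beta}{2T}\right)+\beta\right).\label{B}
\end{align}
Moreover, for any continuous input $u$,
\begin{equation}\label{wdot}
\dot w=\gamma\big((I+2E)w+\beta Aw+bu\big)+f,\qquad \|f\|\le C(1+|x_0(0)|)\|w\|.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{u0}), the quantity $\gamma^3x_0+\beta\gamma/2$ has zero derivative, so it equals $a=x_0(0)/T^3+\beta/(2T)$. Hence
\[
x_0=a(T-t)^3-\tfrac{\beta}{2}(T-t)^2,\qquad u_0=\beta(T-t)-3a(T-t)^2,
\]
and substituting $a$ gives (\ref{A}) and (\ref{B}). With $\phi=[\phi_1,\ldots,\phi_n]^{\T}$, differentiation of (\ref{w}) gives
\[
\dot w=\gamma(I+2E)w+\gamma^2u_0Aw+\gamma bu+\gamma L^2\phi.
\]
Since $\gamma^2u_0=\beta\gamma-3a$, this is (\ref{wdot}) with $f=-3aAw+\gamma L^2\phi$. The bound on $f$ follows from
\[
\gamma^{2(n-i)+1}|\phi_i|\le\sum_{j=1}^ic_{ij}(T-t)^{2(i-j)}|w_j|\le C\|w\|.\qedhere
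\]
\end{proof}

The remainder $f$ carries no factor $\gamma$. The following form of Gronwall's inequality therefore absorbs it, however large the $c_{ij}$ are.

\begin{lemma}\label{gron}
Let $X>0$ be a constant matrix depending only on $n$. Suppose that $\dot v=\gamma Fv+h$, where $F$ may depend on $t$, and
\[
XF+F^{\T}X\le-X,\qquad \|h\|\le C(1+|x_0(0)|)\|v\|.
\]
Then
\begin{equation}\label{decay}
\|v(t)\|\le C(T-t)^{1/2}\ee^{C|x_0(0)|t}\|v(0)\|.
\end{equation}
\end{lemma}

\begin{proof}
The function $V=v^{\T}Xv$ satisfies $\dot V\le(-\gamma+\ell)V$ with $\ell=C(1+|x_0(0)|)$. Thus $V(t)\le(1-t/T)\ee^{\ell t}V(0)$. Take square roots and use $\ee^{Ct}\le\ee^{CT}$.
\end{proof}

\subsubsection{Some properties of the PLE}

The feedback and observer gains are defined by
\begin{align}
A^{\T}P+PA-Pbb^{\T}P&=-\gamma P,\label{ple}\\
AQ+QA^{\T}-Qc^{\T}cQ&=-\gamma Q.\label{dual}
\end{align}
Let $J$ be the permutation matrix that reverses the coordinates. The scaling and spectral facts in the next lemma are known \cite{ZhouShi}. We prove them directly with the Pascal matrix, whose inversion formula is classical \cite{Pascal}.

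\begin{lemma}\label{pascal}
For $\gamma>0$, equations (\ref{ple}) and (\ref{dual}) have unique positive definite solutions. With $P_n=P(1)$ and $Q_n=Q(1)$, they satisfy
\begin{equation}\label{scale}
P(\gamma)=\gamma LP_nL,\qquad Q(\gamma)=JP(\gamma)J=\gamma^{2n-1}L^{-1}Q_nL^{-1}.
\end{equation}
The matrices $P_n$ and $Q_n$ have integer entries, and their eigenvalues lie in $[1/\Lambda,\Lambda]$, where $\Lambda=\lambda_{\max}(P_n)$.
\end{lemma}

\begin{proof}
The vectors $\mu(s)=[s^{n-1},\ldots,s,1]^{\T}$, $s\ne0$, span $\mathbf R^n$. Let $G$ be the matrix of binomial coefficients defined by $G\mu(s)=\mu(s+1)$. The orthogonal matrix $S=L(-1)$ sends $\mu(s)$ to $\mu(-s)$, so $SGS\mu(s)=\mu(s-1)$. Hence $G^{-1}=SGS$ and $\|G^{-1}\|=\|G\|$.

Let $\mathbf 1=Gb$ be the vector of ones, and let $N_{ij}=1$ for $j>i$ and $N_{ij}=0$ otherwise. From $A\mu(s)=(\mu(s)-b)/s$ and the geometric sum formula,
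\[
GA\mu(s)=\frac{\mu(s+1)-\mathbf 1}{s}=N\mu(s+1),
\]
so $GA=NG$. Multiply the identity $N^{\T}+N-\mathbf 1\mathbf 1^{\T}=-I$ by $G^{\T}$ on the left and $G$ on the right. The result says that $P_n=G^{\T}G$ solves (\ref{ple}) for $\gamma=1$. This matrix is positive definite with integer entries, and $\|P_n^{-1}\|=\|G^{-1}\|^2=\|G\|^2=\Lambda$.

By (\ref{L}), $\gamma LP_nL$ solves (\ref{ple}) for every $\gamma>0$. It is the only positive definite solution, because $W=P^{-1}$ must satisfy $\gamma W+AW+WA^{\T}=bb^{\T}$ and the map $W\mapsto AW+WA^{\T}$ is nilpotent. Finally, conjugation by $J$ exchanges (\ref{ple}) and (\ref{dual}), since $JAJ=A^{\T}$ and $Jb=c^{\T}$. Together with $JLJ=\gamma^{n-1}L^{-1}$, this gives the claims about $Q$.
\end{proof}

Put $R=Q_n^{-1}$ and $m=(n-1)\Lambda$. As $\|E\|=n-1$, Lemma \ref{pascal} gives
\begin{equation}\label{Eb}
\|Ev\|_X\le(n-1)\sqrt{\Lambda}\,\|v\|\le m\|v\|_Y\qquad\text{for }X,Y\in\{P_n,R\}.
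\end{equation}
Let $\lambda=\lambda_{\max}(E+P_nEP_n^{-1})$. The matrix here is similar to $P_n^{-1/2}(P_nE+EP_n)P_n^{-1/2}$, so $\lambda$ is the maximum of $2v^{\T}P_nEv$ over $\|v\|_{P_n}=1$. In view of $Eb=0$ and (\ref{Eb}),
\begin{equation}\label{lam}
P_nE+EP_n\le\lambda P_n,\qquad 0\le\lambda\le2m.
\end{equation}

The gains in \cite{ZZFL} are expressed through two further constants,
\[
\delta_{\mathrm c}=n(1+\lambda),\qquad d=\max_{1\le j\le n}\Big(\sum_{i=j}^n i\,g_{ij}^2T^{2(i-j)}\Big)^{1/2},
\]
where $g_{ij}=c_{ij}T^{i+1-j}$ for $j<i$ and $g_{ii}=c_{ii}T+n-i$. All we need about $d$ is that $d\ge g_{11}\ge n-1$, and hence $d\Lambda\ge m$.

\section{State Feedback}

The first result solves Problem \ref{p1} and contains \cite[Theorem 1]{ZZFL}.

\begin{theorem}\label{th1}
Let Assumption \ref{ass} hold, let $T>0$, and let $\beta\ge3+2\lambda$. In particular, $\beta$ may be the gain of \cite{ZZFL},
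\[
\beta_{\mathrm s}=\frac{2n+\delta_{\mathrm c}}{n}+2d\Lambda.
\]
Apply (\ref{u0}) and
\begin{equation}\label{sf}
u=-\beta b^{\T}P(\gamma)L(\gamma)x,\qquad \gamma=\frac1{T-t},
\end{equation}
to system (\ref{sys}). Then every solution satisfies, on $[0,T)$, the bounds (\ref{A}), (\ref{B}) and
\begin{align}
\|x(t)\|&\le C(T-t)^{3/2}\ee^{C|x_0(0)|t}\|x(0)\|,\label{C}\\
|u(t)|&\le C(T-t)^{1/2}\ee^{C|x_0(0)|t}\|x(0)\|.\label{D}
\end{align}
\end{theorem}

\begin{proof}
The gain $\beta_{\mathrm s}=3+\lambda+2d\Lambda$ is admissible because $2d\Lambda\ge2m\ge\lambda$. Lemma \ref{dil} gives (\ref{A}) and (\ref{B}).

By (\ref{scale}), the feedback is $u=-\beta b^{\T}P_nw$. Thus (\ref{wdot}) reads $\dot w=\gamma Mw+f$, with the constant matrix
\[
M=I+2E+\beta(A-bb^{\T}P_n).
\]
Equation (\ref{ple}) at $\gamma=1$ and (\ref{lam}) give
\begin{equation}\label{key}
P_nM+M^{\T}P_n\le(2+2\lambda-\beta)P_n-\beta P_nbb^{\T}P_n.
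\end{equation}
The right-hand side is at most $-P_n$, so $w$ satisfies (\ref{decay}) by Lemma \ref{gron}. Since $\|x\|\le C(T-t)\|w\|$, $|u|\le C\|w\|$ and $\|w(0)\|\le C\|x(0)\|$, the bounds (\ref{C}) and (\ref{D}) follow.
\end{proof}

The same argument covers the drift term treated in \cite[Proposition 1]{ZZFL}.

\begin{proposition}
Let Assumption \ref{ass} hold, and replace the first equation of (\ref{sys}) by $\dot x_0=u_0+c_0x_0$, with $c_0$ a known constant. Let $\beta\ge(3+2\lambda)\ee^{|c_0|T}$, for instance $\beta=\beta_{\mathrm s}\ee^{|c_0|T}$, and use $\beta\ee^{c_0t}$ in place of $\beta$ in (\ref{u0}) and (\ref{sf}). Then (\ref{A}) and (\ref{B}) hold with their right-hand sides multiplied by $\ee^{c_0t}$, and (\ref{C}) and (\ref{D}) hold with $C$ depending also on $c_0$.
\end{proposition}

\begin{proof}
The pair $(\ee^{-c_0t}x_0,\ee^{-c_0t}u_0)$ obeys the driftless equation and (\ref{u0}). This gives the first two bounds, and also $\gamma^2u_0=\ee^{c_0t}(\beta\gamma-3a)$. Hence $\dot w=\gamma Mw+f$, with $f$ bounded as in (\ref{wdot}) and with $\beta\ee^{c_0t}\ge3+2\lambda$ in place of $\beta$ in $M$. Inequality (\ref{key}) holds at each $t$ with the same replacement, and Lemma \ref{gron} applies as before.
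\end{proof}

Although it is not needed above, $\lambda$ has a simple explicit bound. From $E\mu(s)=s\mu'(s)$ and $\mu'(s)=EA\mu(s)$ we get
\[
GE\mu(s)=s\mu'(s+1)=(E-EA)\mu(s+1).
\]
Thus $\lambda\le2\|GEG^{-1}\|=2\|E(I-A)\|\le4(n-1)$, and every $\beta\ge8n-5$ is admissible in Theorem \ref{th1}.

\section{Observer-Based Output Feedback}

Put $k=cQ_nP_nQ_nc^{\T}$. By Lemma \ref{pascal}, $k$ is a positive integer, and conjugation by $J$ shows that also $k=b^{\T}P_nQ_nP_nb$. The output feedback gain of \cite{ZZFL} is $\max\{\beta_1,\beta_2\}$, where
\[
\beta_1=8\sqrt2\,nd\Lambda k+2\Big(2+\frac{\delta_{\mathrm c}}{n}\Big),\qquad
\beta_2=4\sqrt2\,d\Lambda+2\Big(2n+2-\frac1n\Big).
\]
The next result solves Problem \ref{p2} and contains \cite[Theorem 2]{ZZFL}. The symbol $|x_0|$ in the exponents of that theorem denotes $|x_0(0)|$, as its proof shows.

\begin{theorem}\label{th2}
Let Assumption \ref{ass} hold, let $T>0$, and let
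\begin{equation}\label{gain}
\beta\ge6+(6+2k)m.
\end{equation}
In particular, $\beta$ may be $\max\{\beta_1,\beta_2\}$. Apply (\ref{u0}) and
\begin{equation}\label{of}
\left\{
\begin{aligned}
\dot\xi&=\beta A\xi+bu+\beta Q(\gamma)c^{\T}(\gamma^{n-1}x_1-c\xi),\\
u&=-\beta b^{\T}P(\gamma)\xi,\qquad \gamma=1/(T-t),
\end{aligned}
\right.
\end{equation}
to system (\ref{sys}). Then every solution satisfies, on $[0,T)$, the bounds (\ref{A}), (\ref{B}) and
\begin{align}
\|x(t)\|+\|\xi(t)\|&\le C(T-t)^{3/2}\ee^{C|x_0(0)|t}\big(\|x(0)\|+\|\xi(0)\|\big),\label{EF}\\
|u(t)|&\le C(T-t)^{1/2}\ee^{C|x_0(0)|t}\big(\|x(0)\|+\|\xi(0)\|\big).\label{G}
\end{align}
\end{theorem}

\begin{proof}
Since $d\Lambda\ge m$, $\lambda\ge0$ and $k\ge1$, we have $\beta_1\ge8km+6\ge6+(6+2k)m$. So the gain of \cite{ZZFL} is admissible. Lemma \ref{dil} again gives (\ref{A}) and (\ref{B}).

Let $\eta=\gamma L\xi$ and $e=w-\eta$. By (\ref{L}) and (\ref{scale}),
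\[
u=-\beta b^{\T}P_n\eta,\qquad LQ(\gamma)c^{\T}=\gamma^nQ_nc^{\T},\qquad \gamma^n(\gamma^{n-1}x_1-c\xi)=ce.
\]
The observer therefore becomes $\dot\eta=\gamma\big((I+E)\eta+\beta A\eta+bu+\beta Q_nc^{\T}ce\big)$. Combining this with (\ref{wdot}) gives $\dot w=\gamma p+f$ and $\dot e=\gamma q+f$, where
\[
p=Mw+\beta bb^{\T}P_ne,\qquad q=e+\beta(A-Q_nc^{\T}c)e+E(e+w).
\]
Thus $v=[w^{\T},e^{\T}]^{\T}$ satisfies $\dot v=\gamma Fv+h$, with $F$ constant and $h=[f^{\T},f^{\T}]^{\T}$. We check the matrix inequality of Lemma \ref{gron} for $X=\mathrm{diag}\{P_n,2kR\}$.

The Cauchy--Schwarz inequality gives $(b^{\T}P_ne)^2\le k\|e\|_R^2$. Using (\ref{key}) and $\lambda\le2m$, and then completing the square, we obtain
\begin{align*}
2w^{\T}P_np&\le(2+4m-\beta)\|w\|_{P_n}^2-\beta(b^{\T}P_nw)^2+2\beta(b^{\T}P_nw)(b^{\T}P_ne)\\
&\le(2+4m-\beta)\|w\|_{P_n}^2+\beta k\|e\|_R^2.
\end{align*}
Equation (\ref{dual}) at $\gamma=1$ is equivalent to $RA+A^{\T}R=c^{\T}c-R$. With (\ref{Eb}), it gives
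\begin{align*}
2e^{\T}Rq&=(2-\beta)\|e\|_R^2-\beta(ce)^2+2e^{\T}RE(e+w)\\
&\le(2+2m-\beta)\|e\|_R^2+2m\|e\|_R\|w\|_{P_n}\\
&\le(2+3m-\beta)\|e\|_R^2+m\|w\|_{P_n}^2.
\end{align*}
Adding $2k$ times the second estimate to the first yields
\[
2v^{\T}XFv\le(2+4m+2km-\beta)\|w\|_{P_n}^2+\Big(2+3m-\frac\beta2\Big)\,2k\|e\|_R^2.
\]
By (\ref{gain}), both coefficients in parentheses are at most $-1$. Hence $XF+F^{\T}X\le-X$, and $v$ satisfies (\ref{decay}). Finally,
\[
\|x\|+\|\xi\|\le C(T-t)\|v\|,\qquad |u|\le C\|v\|,\qquad \|v(0)\|\le C\big(\|x(0)\|+\|\xi(0)\|\big),
\]
which gives (\ref{EF}) and (\ref{G}).
\end{proof}

The saving over \cite{ZZFL} has three sources.
\begin{enumerate}
\item In \cite{ZZFL}, the uncertainty is merged with a singular term produced by the scaling, and the sum must be dominated with explicit constants. Here the two are kept apart, and the size of $f$ does not affect the gain. This removes the need for \cite[Lemma 1]{ZZFL} and for the estimates of $A^{\T}PA$ and $A^{\T}Q^{-1}A$.
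\item The Lyapunov matrices are constant, so no bound on $\mathrm dP/\mathrm d\gamma$ or $\mathrm dQ/\mathrm d\gamma$ is imported.
\item The observer error is paired with the plant state instead of the observer state. Inequality (\ref{key}) is then reused, and its negative square handles the error in the control. No adjustable Young parameters are needed, nor the estimate that \cite{ZZFL} takes from \cite[Theorem 2]{ZhouShi}.
\end{enumerate}

\section{A Numerical Example}

For $n=2$, Lemma \ref{pascal} gives
\[
P_2=\begin{bmatrix}1&1\\1&2\end{bmatrix},\quad Q_2=\begin{bmatrix}2&1\\1&1\end{bmatrix},\quad m=\Lambda=\frac{3+\sqrt5}{2},\quad \lambda=1+\sqrt2,\quad k=10.
\]
So Theorem \ref{th1} applies for $\beta\ge7.83$ and Theorem \ref{th2} for $\beta\ge74.1$, for all $T$ and $c_{ij}$.

In chained coordinates, the bilinear example of \cite{ZZFL} has $T=2.5$, $\phi_1=0$ and $|\phi_2|\le(4/1.99)|x_1|$. These data give $d\approx44.4$, $\beta_{\mathrm s}\approx238$ and $\beta_1\approx2.6\times10^4$. The output feedback simulation reported there uses $\beta=100$. That value is below $\beta_1$, but it is covered by Theorem \ref{th2}.

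\section{Conclusion}

The prescribed-time theorems of \cite{ZZFL} for chained systems with triangular, linearly bounded uncertainties were derived from a dilation, Gronwall's inequality and one constant matrix inequality for each controller. The original gains and decay estimates were retained. The growth constants of the uncertainty enter the constants in the estimates, but they are not needed to choose the gain.

\end{document}
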